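\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Mem}{\mathsf{Mem}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{Randomized Convex Optimization with Subquadratic Memory\\ Requires Nearly $d^{5/4}$ Queries}
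\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaidya's cutting plane method minimizes a $1$-Lipschitz convex function over the $d$-dimensional unit ball to accuracy $\eps\le d^{-1/2}$ with $O(d\log(1/\eps))$ first-order queries and $O(d^2\log(1/\eps))$ bits of memory. We show that for $2^{-d}\le\eps\le 1/d$, every randomized algorithm limited to a small constant fraction of this memory needs $\tilde\Omega(d^{5/4}\log(1/\eps))$ queries. Earlier tradeoffs for randomized algorithms give no polynomial separation once the memory is nearly quadratic. We also show that for $d\le M\le cd^2$ and $\eps\le c/\sqrt d$, an algorithm with $M$ bits needs $\tilde\Omega(\min\{(d/\eps)^{2/3},\,d^{3/2}/M^{1/8}\})$ queries. This strengthens the theorem of Marsden, Sharan, Sidford and Valiant throughout its range. It also shows that memory matters as soon as $\eps$ is polynomially smaller than $d^{-1/2}$, the accuracy at which subgradient descent ceases to be query-optimal.
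\end{abstract}

\section{Introduction}

Consider the task of minimizing a $1$-Lipschitz convex function $F:\R^d\to\R$ over the unit ball, when a query at $x$ reveals $F(x)$ and one subgradient. Subgradient descent reaches accuracy $\eps$ with $O(\eps^{-2})$ queries and nearly linear memory, and for $\eps\ge d^{-1/2}$ this number of queries is optimal \cite{NY83}. For smaller $\eps$ the optimal number is $\Theta(d\log(1/\eps))$. Vaidya's cutting plane method \cite{Vai96} attains it, and can be run with $O(d^2\log(1/\eps))$ bits of memory \cite{BZJ23b}.

Woodworth and Srebro \cite{WS19} asked how much of this memory is needed. Marsden, Sharan, Sidford and Valiant \cite{MSSV22} gave the first tradeoff: at accuracy $d^{-7}$, and for any $\delta\in[0,1/4]$, a randomized algorithm with $d^{1.25-\delta}$ bits needs $\tilde\Omega(d^{1+4\delta/3})$ queries. Later papers extended such tradeoffs to larger memory \cite{BZJ23a,CP23}. Most recently, Menart, Nikolov and Shamir \cite{MNS26} gave the bound $\tilde\Omega(d^2/\sqrt M)$ for randomized algorithms with $M$ bits.

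These results leave two gaps. First, the randomized bounds fade to $\tilde\Omega(d)$ as $M$ approaches $d^2$. They allow an algorithm that saves a polylogarithmic factor in memory at a polylogarithmic cost in queries. For deterministic algorithms this is excluded in \cite{MNS26}, by an adversary that adapts the function to the algorithm's state. Second, all of these bounds ask for an accuracy far below $d^{-1/2}$. This paper closes both gaps.

Our first theorem says that saving a large enough \emph{constant} factor over the memory of Vaidya's method already costs a \emph{polynomial} factor in queries, even with randomization. Throughout, $\log$ is to base $2$, $\tilde\Omega$ hides powers of $\log d$, and $c>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:threshold}
Let $d$ be sufficiently large and $2^{-d}\le\eps\le 1/d$. Suppose a randomized algorithm with at most $c\,d^2\log(1/\eps)$ bits of memory finds an $\eps$-optimal point of every $1$-Lipschitz convex function with probability at least $2/3$. Then it makes
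\[
\Omega\!\left(\frac{d^{5/4}\log(1/\eps)}{\log^{5/4}d}\right)
\]
first-order queries.
\end{theorem}

The second theorem covers smaller memory and coarser accuracy.

\begin{theorem}\label{thm:tradeoff}
Let $d$ be sufficiently large, $d\le M\le c\,d^2$ and $0<\eps\le c/\sqrt d$. Suppose a randomized algorithm with $M$ bits of memory finds an $\eps$-optimal point of every $1$-Lipschitz convex function with probability at least $2/3$. Then it makes
\[
\Omega\!\left(\min\left\{\Big(\frac d\eps\Big)^{2/3},\ \frac{d^{3/2}}{M^{1/8}\log^{1/4}d}\right\}\right)
\]
first-order queries. In particular, for constant $\delta\in(0,1]$, an algorithm with $d^{2-\delta}$ bits needs $\tilde\Omega(d^{5/4+\delta/8})$ queries to reach accuracy $d^{-7/8-3\delta/16}$.
\end{theorem}

The same construction determines, up to a constant factor, how much memory a query-optimal method needs.

\begin{corollary}\label{cor:all}
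Fix $\kappa\in(0,1/2]$. Let $d$ be sufficiently large in terms of $\kappa$, and let $2^{-d}\le\eps\le d^{-1/2-\kappa}$. The least memory with which a randomized algorithm can reach accuracy $\eps$ using at most $d^{1+\kappa/4}\log(1/\eps)$ queries is $\Theta_\kappa(d^2\log(1/\eps))$ bits.
\end{corollary}

The exponent $1/2$ in the corollary cannot be lowered, because at $\eps=d^{-1/2}$ subgradient descent uses only $O(d)$ queries.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Algorithms & Memory $M$ up to & Accuracy & Query lower bound\\
\midrule
\cite{MSSV22} & randomized & $d^{5/4}$ & $d^{-7}$ & $(d^2/M)^{4/3}$\\
\cite{CP23} & randomized & $d^{2-\Omega(1)}$ & $\exp(-\log^5 d)$ & $d^{4/3-o(1)}/M^{1/6}$\\
\cite{MNS26} & randomized & $d^2/\mathrm{polylog}\,d$ & $1/\mathrm{poly}(d)$ & $d^2/M^{1/2}$\\
\cite{BZJ23a} & deterministic & $d^2/\mathrm{polylog}\,d$ & $d^{-4}$ & $d^{5/3}/M^{1/3}$\\
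\cite{MNS26} & deterministic & $d^2/(128\log d)$ & $d^{-6.5}/4$ & $\min\{d^{8/5},d^{8/3}/M^{2/3}\}$\\
\midrule
Theorem~\ref{thm:threshold} & randomized & $c\,d^2\log(1/\eps)$ & $2^{-d}\le\eps\le1/d$ & $d^{5/4}\log(1/\eps)$\\
Theorem~\ref{thm:tradeoff} & randomized & $c\,d^2$ & $\eps\le c/\sqrt d$ & $\min\{(d/\eps)^{2/3},d^{3/2}/M^{1/8}\}$\\
\bottomrule
\end{tabular}
\caption{Memory-query tradeoffs for convex optimization. Powers of $\log d$ are omitted from the last column.}
\label{tab}
\end{table}

Table~\ref{tab} compares these results with earlier ones. With $d^{1.25-\delta}$ bits, Theorem~\ref{thm:tradeoff} gives the query exponent $43/32+\delta/8$. This exceeds the exponent $1+4\delta/3$ of \cite{MSSV22} for every $\delta\in[0,1/4]$, and it needs only accuracy $d^{-17/16}$. The theorem also improves on the optimization bounds of \cite{BZJ23a,CP23} at every memory size.

The comparison with \cite{MNS26} depends on the memory. Our query exponent is larger than their randomized one when $M\ge d^{4/3+\Omega(1)}$ and smaller when $M\le d^{4/3-\Omega(1)}$. Their bound for deterministic algorithms remains larger than ours wherever it applies. Appendix~\ref{app:conditional} shows that the main technical proposition of \cite{MNS26}, used as a black box in our construction, gives $\tilde\Omega(d^{7/4}/M^{1/4})$ for randomized algorithms. That improves their randomized bound for all $M\ge d^{1+\Omega(1)}$. We state this last result as conditional, and nothing else in the paper depends on it.

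\subsection{Technical Overview and Contributions}\label{sec:overview}

Split the variable as $x=(y,z)$ with $y,z\in\R^{d/2}$. Draw a Gaussian matrix $B$ and random orthonormal vectors $v_1,\dots,v_N$. Put $u=8\sqrt N\,y$ and $\omega\approx\sqrt{(\log d)/d}$. Up to scaling, the basic hard function is
\begin{equation}\label{eq:basic}
F(y,z)=\max\left\{\Lambda\norm{z-By}_\infty-1,\quad \frac{W(u)}{\omega N}-2,\quad \max_{j\le N}\Big(-\ip{v_j}{u}-\frac{j}{2N}\Big)\right\},
\end{equation}
where $\Lambda$ is large and
\[
W(u)=\max\{\ip au:\ \norm a\le1,\ \ip a{v_j}\le\omega\text{ for all }j\}.
\]
We call the three terms the \emph{barrier}, the \emph{wall} and the \emph{Nemirovski function}. The Nemirovski function \cite{Nem94} reveals $v_1,v_2,\dots$ one at a time. Combining it with a barrier built from a large random matrix is the idea of \cite{MSSV22}. Walls were introduced by Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS19} and were first applied to memory lower bounds in \cite{MNS26}. Our $W$ is a simple variant.

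\paragraph{Two different correlations.}
The new point is to treat two quantities separately. A query has correlation at most $\omega$ with a vector $v_j$ that has not been revealed, however much memory the algorithm has. Once $v_i$ is revealed, memory lets the algorithm reach a much larger correlation $\alpha$ with it while keeping $z\approx By$. With nearly quadratic memory, $\alpha$ is nearly constant.

The wall needs to hide only the unrevealed vectors, so it can be tuned to $\omega$ rather than $\alpha$. It then confines useful queries to within distance $O(\omega N)$ of $\spn(v_1,\dots,v_i)$. To uncover $v_{i+1}$, a query must travel about $1/N$ along $v_i$. When $N\approx\omega^{-1/2}\approx d^{1/4}$, this step is as long as the tube around the span is wide, so the step must make a small angle with $v_i$. The algorithm must therefore compute $By$ for a vector $y$ close to a fresh random direction. We show that this takes $\Omega(d)$ queries even with $cd^2$ bits of advice about $B$. Repeating this $N$ times gives about $d^{5/4}$ queries.

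\paragraph{A barrier in graph form.}
Earlier constructions use the barrier $\norm{Ax}_\infty$. Their minimizers lie along the projections of the $v_j$ onto $\ker A$, and a narrow wall shaped around those projections could hand null vectors to the algorithm. In \eqref{eq:basic} the wall and the Nemirovski function depend only on $y$ and are independent of $B$, so they reveal nothing about it.

\paragraph{The game.}
Each step reduces to the following analogue of the correlated orthogonal vector game of Chen and Peng \cite{CP23}.

\begin{definition}[Informal version of the Correlated Product Game]
A player stores $M$ bits about $B$ and then receives a random unit vector $v$. She makes up to $d/8$ queries $(y,z)$, each answered by the row of $B$ on which $z$ and $By$ differ most. She wins if in some query $y$ has correlation about $\alpha$ with $v$ and $z$ equals $By$ up to relative precision $\xi$.
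\end{definition}

We prove that winning requires $M=\Omega(\alpha^4d^2\log(1/\xi))$. The threshold $\alpha^4d^2$, and the idea of deleting rows while keeping an exponentially small fraction of the successful runs, both appear in \cite{CP23}. That paper uses an iterated encoding argument, which needs quasipolynomial precision and loses a factor $d^{o(1)}$ in the number of rows. We observe that if the oracle never returns a deleted row, the whole run can be replayed from the remaining rows. A single moment computation then suffices. It works at constant precision and loses only constant factors, which the sharp memory and accuracy thresholds require.

\subsection{Related Work}

\paragraph{Memory-query tradeoffs for convex optimization}
The closest papers are those in Table~\ref{tab}. In the notation above, the Nemirovski function alone supports about $\alpha^{-2/3}$ steps \cite{CP23}, and the wall of \cite{MNS26} supports about $\alpha^{-1}$. Both counts are constant when $\alpha$ is constant, whereas ours is $(\alpha\omega)^{-1/2}$. Blanchard, Zhang and Jaillet \cite{BZJ23b} observed that raising the precision of the barrier gains a factor $\log(1/\eps)$ in memory, and we use the same effect. The factor $\log(1/\eps)$ in our query bound comes from nesting hard instances at geometrically decreasing scales, in the manner of \cite{NY83}.

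\paragraph{Feasibility problems}
Much larger lower bounds are known when the algorithm has only a separation oracle. See Blanchard \cite{Bla24} and, for exponentially small accuracy, Yu and Blanchard \cite{YB26}. The answers of such an oracle need not be subgradients of one convex function, so those results do not imply bounds for optimization.

\paragraph{Lower bounds for data structures}
Our game is a matrix-vector multiplication problem with preprocessing. Keeping a random subset of the stored cells and studying the queries it still answers is known as cell sampling \cite{PTW10}. For related lower bounds on matrix-vector multiplication, see \cite{CGL15,CKL18}.

\subsection{Future Work}

We do not know whether $5/4$ is the correct query exponent just below the memory threshold, or whether the term $(d/\eps)^{2/3}$ is tight. Our game may remain hard up to $M\approx\alpha^2d^2$. By Lemma~\ref{lem:reduction}, this would give the bound of Appendix~\ref{app:conditional} unconditionally. Finally, the proof uses the fact that one answer exposes one row of $B$, so it does not give a comparable threshold for smooth functions.

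\section{Setup and Overview of Results}

We use the memory model of \cite{WS19,MSSV22}. Only the state carried from one query to the next is limited. Computation and random bits are free.

\begin{definition}[$M$-bit randomized algorithm]
An $M$-bit algorithm with $T$ queries consists of a random seed $R$, a fixed initial state $\Mem_0\in\{0,1\}^M$, and measurable maps $\phi_t,\psi_t$. At time $t\le T$ it queries the point $x_t=\phi_t(\Mem_{t-1},R)$ in the unit ball and receives $F(x_t)$ and some $\zeta_t\in\partial F(x_t)$. It then moves to the state $\Mem_t=\psi_t(\Mem_{t-1},F(x_t),\zeta_t,R)\in\{0,1\}^M$. Its output is $x_{T+1}=\phi_{T+1}(\Mem_T,R)$.\footnote{An algorithm that may halt early fits this definition if it records its halting time. The extra $O(\log T)$ bits change only the constants in our results.}
\end{definition}

A point $x$ of the unit ball is $\eps$-optimal if $F(x)\le\min_{\norm{x'}\le1}F(x')+\eps$. We write $\norm\cdot$ for the Euclidean and operator norms, and $\Pi_S$ for the orthogonal projection onto a subspace $S$. Set
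\[
D=\lfloor d/2\rfloor,\qquad n=\lfloor D/4\rfloor,\qquad \omega=6\sqrt{\frac{\ln D}{D}},
\]
and write points as $x=(y,z)\in\R^D\times\R^D$. When $d$ is odd, our functions ignore the last coordinate. We always assume that $D$ exceeds a large absolute constant. In particular $\omega\le1$ and $D\omega\ge32$.

\subsection{Proof Strategy}

The hard function contains $P$ nested copies of the last two terms of \eqref{eq:basic}, which we call \emph{epochs}. All epochs share one barrier. We cut time into $PN$ phases of $n$ queries each. In each phase we answer with a truncated function that involves one more vector than before. We show that these answers agree with the full function, and that no query is near-optimal, unless some query is correlated with an unrevealed vector or wins the game. Both exceptions are unlikely. Theorem~\ref{thm:tradeoff} needs only $P=1$, and the reader may wish to consider that case first.

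\subsection{Proof Components}\label{sec:components}

Fix positive integers $N,P$ and a precision $\xi\in(0,1]$ such that
\begin{equation}\label{eq:standing}
24\,\omega^2N^2\le1\qquad\text{and}\qquad P\le D.
\end{equation}
Then $\omega N\le1$ and $N^2\le D$. Let $\gamma=1/(2N)$.

\begin{definition}[Walled Nemirovski function]\label{def:walled}
Given orthonormal $v_1,\dots,v_N\in\R^D$ and $i\in[N]$, let
\begin{gather*}
\cA_i=\{a\in\R^D:\ \norm a\le1,\ \ip a{v_j}\le\omega\text{ for all }j\le i\},\qquad W_i(u)=\max_{a\in\cA_i}\ip au,\\
g_i(u)=\max\Big\{\frac{W_i(u)}{\omega N}-2,\ \ \max_{j\le i}\big(-\ip{v_j}u-j\gamma\big)\Big\}.
\end{gather*}
The maximizers in the definition of $W_i(u)$ form a compact convex set. Let $a_i(u)$ be its unique element of least norm. It is a subgradient of $W_i$ at $u$.
\end{definition}

\begin{definition}[Hard distribution]\label{def:hard}
For $p\ge1$ define a length scale, a value scale and a level by
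\[
\rho_p=\frac{D^{-(p-1)}}{8\sqrt N},\qquad \sigma_p=D^{-2(p-1)},\qquad \ell_p=-\frac78\sum_{q<p}\sigma_q,
\]
and let
\[
\Lambda=\frac{2\sqrt D}{\xi\gamma\rho_P}=\frac{32\sqrt D\,N^{3/2}D^{P-1}}{\xi}.
\]
Let $B\in\R^{D\times D}$ have independent $\mathcal N(0,1/D)$ entries, and call its rows $b_1,\dots,b_D$. Independently of $B$, generate vectors and centers as follows, starting from $c_1=0$. For $(p,i)\in[P]\times[N]$ in lexicographic order, draw $v_{p,i}$ uniformly from the unit sphere of $U_{p,i}^\perp$, where
\[
U_{p,i}=\spn(c_p,v_{p,1},\dots,v_{p,i-1}).
\]
After drawing $v_{p,N}$, set $c_{p+1}=c_p+\rho_p\sum_{j\le N}v_{p,j}$.

Let $g_{p,i}$ and $a_{p,i}$ be given by Definition~\ref{def:walled} for the vectors $v_{p,1},\dots,v_{p,N}$. Put
\begin{gather*}
f_{p,i}(y)=\ell_p+\sigma_p\,g_{p,i}\Big(\frac{y-c_p}{\rho_p}\Big),\\
F_{p,i}(y,z)=\max\big\{\Lambda\norm{z-By}_\infty-1,\ f_{1,N}(y),\dots,f_{p-1,N}(y),\ f_{p,i}(y)\big\}.
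\end{gather*}
The hard function is $F=F_{P,N}$.
\end{definition}

\begin{definition}[Oracles]
List the terms of $F_{p,i}$ in the following order: first the barrier, and then, epoch by epoch, the wall followed by the linear terms in order of $j$. The oracle $\cO_{p,i}$ returns $F_{p,i}(x)$ and a subgradient of the first term attaining the maximum, chosen as follows.
\begin{itemize}
\item For the barrier it is $\Lambda\sign(z_j-\ip{b_j}y)\,(-b_j,e_j)$, where $j$ is the least index maximizing $|z_j-\ip{b_j}y|$.
\item For a wall it is obtained from the least-norm maximizer by the chain rule.
\item For a linear term it is the gradient.
\end{itemize}
The oracle for $F$ is $\cO=\cO_{P,N}$.
\end{definition}

Note that $\cO_{p,i}$ depends only on $B$ and the vectors up to $v_{p,i}$.

\begin{definition}[Phased run]\label{def:phased}
Consider an algorithm with $PNn$ queries. Divide the queries into consecutive \emph{phases} of length $n$, indexed by $(p,i)\in[P]\times[N]$ in lexicographic order. In the \emph{phased run}, the queries of phase $(p,i)$ are answered by $\cO_{p,i}$.

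For a query $x=(y,z)$ in phase $(p,i)$, let $u=(y-c_p)/\rho_p$, and let $u^\perp$ be the component of $u$ orthogonal to $v_{p,1},\dots,v_{p,i}$. The query is
\begin{itemize}
\item \emph{advancing} if $\ip{v_{p,i}}u\ge\gamma/2$, $\norm{u^\perp}\le3\omega N$ and $\norm{z-By}_\infty\le1/\Lambda$;
\item \emph{lucky} if for some $j$ with $i<j\le N$ we have $\ip{v_{p,j}}{a_{p,i}(u)}>\omega$ or $|\ip{v_{p,j}}{u^\perp}|>\omega\norm{u^\perp}$.
\end{itemize}
\end{definition}

The next proposition collects the properties of the construction that do not involve memory. It is proved in Section~\ref{sec:function}.

\begin{proposition}\label{prop:function}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item \textbf{Regularity.} If $\norm B\le3$, then $F$ is convex and $4\Lambda$-Lipschitz, and $\min_{\norm x\le1}F(x)\le\ell_{P+1}$.
\item \textbf{Consistency.} If a query $x$ in phase $(p,i)$ is neither advancing nor lucky, then $\cO_{p,i}(x)=\cO(x)$ and $F(x)\ge\ell_{P+1}+\sigma_P/8$.
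\item \textbf{Lucky queries are rare.} The phased run of any algorithm contains a lucky query with probability at most $3D^{-3/2}$.
\end{enumerate}
\end{proposition}

\subsection{Main Results}

The three results of the introduction come from different parameter choices in the following theorem.

\begin{theorem}\label{thm:main}
Let $0<\xi\le2^{-12}$, and let $s,N,P$ be positive integers with
\[
\sqrt D\le s\le\frac D{400},\qquad N\le N_s:=\frac{\sqrt D}{40\,(s\ln D)^{1/4}},\qquad P\le D.
\]
Suppose that
\begin{equation}\label{eq:conditions}
M\le\frac{s^2}{2}\log\frac1\xi\qquad\text{and}\qquad \eps\le\frac{\xi\,D^{-3(P-1)}}{2^{11}\sqrt D\,N^{3/2}}.
\end{equation}
Then for every $M$-bit randomized algorithm with fewer than $PNn$ queries, there are a $1$-Lipschitz convex function and a first-order oracle for it on which the algorithm outputs an $\eps$-optimal point with probability at most $1/D$.
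\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take
\[
s=\lfloor D/400\rfloor,\qquad N=\lfloor N_s\rfloor,\qquad \xi=\eps^{1/20},\qquad P=1+\Big\lfloor\frac{\log(1/\eps)}{60\log D}\Big\rfloor .
\]
Then $N=\Theta((d/\log d)^{1/4})$. For large $d$, the assumption $2^{-d}\le\eps\le1/d$ gives $P\le D$ and $\xi\le2^{-12}$. It also gives $2^{11}\sqrt D N^{3/2}\le d^{9/10}\le\eps^{-9/10}$. Since $D^{-3(P-1)}\ge\eps^{1/20}$, the accuracy condition in \eqref{eq:conditions} holds. The memory condition reads $M\le(s^2/40)\log(1/\eps)$, which holds when $c$ is small. Finally,
\[
PNn=\Omega\Big(\frac{\log(1/\eps)}{\log d}\cdot\Big(\frac d{\log d}\Big)^{1/4}\cdot d\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Take $P=1$, $\xi=2^{-12}$, $s=\lceil\sqrt M\rceil$ and
\[
N=\big\lfloor\min\{(2^{23}\eps\sqrt D)^{-2/3},\ N_s\}\big\rfloor .
\]
For small $c$ and large $d$ we have $\sqrt D\le s\le D/400$, and both entries of the minimum are at least $1$. Both conditions in \eqref{eq:conditions} hold by the choice of $s$ and $N$. The resulting bound $Nn$ has the stated order, since $D(\eps\sqrt D)^{-2/3}=(D/\eps)^{2/3}$ and $DN_s=\Theta(d^{3/2}M^{-1/8}\log^{-1/4}d)$.
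\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For the upper bound we use the implementation of Vaidya's method in \cite{BZJ23b}. For $\eps\le d^{-1/2}$ it makes $O(d\log(1/\eps))$ queries and uses $O(d^2\log(1/\eps))$ bits.

For $\eps\le1/d$ the lower bound follows from Theorem~\ref{thm:threshold}, since $\kappa/4<1/4$. For $1/d<\eps\le d^{-1/2-\kappa}$, apply Theorem~\ref{thm:main} with $P=1$, $s=\lfloor D/400\rfloor$, $N=\lfloor d^{\kappa/3}\rfloor$ and $\xi=d^{-\kappa/4}$. These are admissible for large $d$. The accuracy condition holds because $2^{-11}d^{-1/2-3\kappa/4}\ge d^{-1/2-\kappa}$. The memory condition allows $M=(\kappa s^2/8)\log d=\Omega(\kappa d^2\log(1/\eps))$. Any algorithm with this much memory makes $\Omega(d^{1+\kappa/3})$ queries, which exceeds $d^{1+\kappa/4}\log(1/\eps)$ for large $d$.
\end{proof}

\begin{remark}[Where the exponents come from]
An epoch can hold $N\approx(\alpha\omega)^{-1/2}$ vectors, and each costs $\Omega(d)$ queries. The game is hard once $\alpha\approx(M/d^2)^{1/4}$. With $\omega\approx d^{-1/2}$, an epoch therefore costs about $d\cdot d^{1/4}(d^2/M)^{1/8}$ queries. The factor $d^{1/4}$ comes from $\omega$ alone, which is why it survives at quadratic memory.
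\end{remark}

\section{Proof Overview}

This section defines the game, relates it to advancing queries, and deduces Theorem~\ref{thm:main}. The remaining proofs are in Sections~\ref{sec:function} and~\ref{sec:game}.

\subsection{The Correlated Product Game}

Let $U\subseteq\R^D$ be a subspace with $\dim U\le D/2$, and let $\alpha\in(0,1]$. Given a unit vector $v\in U^\perp$, we say that $y\in\R^D$ is \emph{aligned} with $v$ if
\[
\ip vy>0\qquad\text{and}\qquad \dist(y,\,U+\R v)\le\ip vy/\alpha .
\]

\begin{definition}[Correlated Product Game]
The game has parameters $U,M,\alpha,\xi$ and three parts.
\begin{enumerate}
\item The matrix $B\in\R^{D\times D}$ is drawn with independent $\mathcal N(0,1/D)$ entries. The player sees it and keeps only a message $\mu(B)\in\{0,1\}^M$.
\item The player receives a vector $v$, uniform on the unit sphere of $U^\perp$ and independent of $B$.
\item The player makes $n$ queries $(y,z)\in\R^D\times\R^D$. Each is answered by the pair $(j,b_j)$, where $j$ is the least index maximizing $|z_j-\ip{b_j}y|$.
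\end{enumerate}
Each query is a measurable function of the message, $v$ and the earlier answers, defined for all values of these arguments. A query $(y,z)$ is \emph{winning for $(B,v)$} if $y$ is aligned with $v$ and
\[
\norm{z-By}_\infty\le\xi\ip vy/\sqrt D .
\]
The player wins if at least one of her queries is winning.
\end{definition}

\begin{lemma}[An advancing query wins the game]\label{lem:reduction}
Assume \eqref{eq:standing} and $12\alpha\omega N^2\le1$. Suppose that for every $U$, every player wins the game with parameters $U,M,\alpha,\xi$ with probability at most $\eta$. Then in the phased run of any $M$-bit algorithm, each phase contains an advancing query with probability at most $\eta$.
\end{lemma}

\begin{proof}
Fix a phase $(p,i)$. Condition on the seed $R$ and on all vectors drawn before $v=v_{p,i}$. This fixes $c_p$ and $U=U_{p,i}$, and $\dim U\le N\le D/2$. Under this conditioning, $B$ and $v$ are independent and distributed as in the game. The earlier phases do not involve $v$, so the state of the algorithm at the start of the phase is a function of $B$ alone. The player takes this state as her message.

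She then simulates the phase, forwarding each query of the algorithm to the game. The answer $(j,b_j)$ determines the value and subgradient of the barrier. She knows all other terms of $F_{p,i}$, since they depend only on $v$ and the earlier vectors. She can therefore evaluate $\cO_{p,i}$ exactly.

It remains to check that an advancing query $(y,z)$ is winning. Write $y=c_p+\rho_pu$. Since $v\perp c_p$,
\[
\ip vy=\rho_p\ip vu\ge\frac{\rho_p\gamma}2=\frac{\rho_p}{4N}.
\]
Since $y-\rho_pu^\perp\in U+\R v$,
\[
\dist(y,U+\R v)\le\rho_p\norm{u^\perp}\le3\omega N\rho_p\le\frac{\rho_p}{4N\alpha}\le\frac{\ip vy}\alpha .
\]
Finally, $\norm{z-By}_\infty\le1/\Lambda=\xi\gamma\rho_P/(2\sqrt D)\le\xi\ip vy/\sqrt D$, because $\rho_P\le\rho_p$.
\end{proof}

\subsection{Analyzing the Correlated Product Game: Proof Sketch}

\begin{theorem}\label{thm:game}
Let $s$ be an integer with $1\le s\le D/400$. Let $\alpha=20\sqrt{s/D}$, $0<\xi\le2^{-12}$ and $M\le\frac12s^2\log(1/\xi)$. For every $U$ with $\dim U\le D/2$, every player wins the Correlated Product Game with probability at most $D\,2^{-s}$.
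\end{theorem}

The idea is to hide $s$ random rows of $B$ from the oracle. The player sees at most a quarter of the rows, so with probability at least $2^{-s}$ nothing changes. A good player thus yields a procedure that wins on about a $2^{-s}$ fraction of the vectors $v$, and that depends on the hidden rows only through the message.

This fraction is small, but it is larger than the fraction of vectors $v$ that any one $s$-dimensional subspace can serve. The procedure therefore evaluates the hidden rows in $s$ independent directions. That amounts to $s^2$ Gaussian numbers at precision $\xi$, which is more than the message can hold. Section~\ref{sec:game} gives the full proof.

\subsection{Putting Things Together: Proof of Theorem~\ref{thm:main}}

Let $\alpha=20\sqrt{s/D}\le1$. From $N\le N_s$ we get
\[
12\alpha\omega N^2\le12\cdot\frac{120\sqrt{s\ln D}}D\cdot\frac D{1600\sqrt{s\ln D}}\le1 .
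\]
Since $s\ge\ln D$ we have $2\omega\le\alpha$, so \eqref{eq:standing} holds as well.

Draw $F$ from Definition~\ref{def:hard} and run the algorithm on $F/(4\Lambda)$. The factor $4\Lambda$ is a fixed number, so we may regard the algorithm as interacting with $\cO$. It makes $T<PNn$ queries. Extend it to exactly $PNn$ queries by letting query $T+1$ be its output and all later queries be $0$.

Consider the phased run, and the following three bad events.
\begin{itemize}
\item $\norm B>3$. By Fact~\ref{fact:gauss} this has probability at most $e^{-D/2}$.
\item Some query is lucky. By Proposition~\ref{prop:function}(3) this has probability at most $3D^{-3/2}$.
\item Some query is advancing. By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:game} this has probability at most $PN\cdot D2^{-s}\le D^32^{-\sqrt D}$.
\end{itemize}
For large $D$ these probabilities sum to at most $1/D$.

Suppose that none of the three events occurs. By Proposition~\ref{prop:function}(2) and induction on time, the run with the true oracle $\cO$ is identical to the phased run. By parts (1) and (2), the function $F/(4\Lambda)$ is convex and $1$-Lipschitz, and every query has optimality gap at least
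\[
\frac{\sigma_P}{32\Lambda}=\frac{\xi D^{-3(P-1)}}{2^{10}\sqrt D\,N^{3/2}}>\eps .
\]
In particular this holds for the output. By averaging over the hard distribution, some fixed $1$-Lipschitz instance makes the algorithm fail with probability at least $1-1/D$ over its seed. \qed

\section{Properties of the Hard Functions}\label{sec:function}

In this section we prove Proposition~\ref{prop:function}. We assume \eqref{eq:standing} throughout.

\subsection{A Single Epoch}

\begin{lemma}\label{lem:wall}
The objects of Definition~\ref{def:walled} have the following properties.
\begin{enumerate}
\item[(a)] The function $g_N$ is convex and $1/(\omega N)$-Lipschitz, $g_N(0)\le0$, and $g_N(v_1+\dots+v_N)\le-1$.
\item[(b)] $W_i(u)\ge\max\{\norm{u^\perp},\ \omega\norm u\}$, where $u^\perp$ is the component of $u$ orthogonal to $v_1,\dots,v_i$.
\item[(c)] If $a_i(u)\in\cA_N$, then $W_N(u)=W_i(u)$ and $a_N(u)=a_i(u)$.
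\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $W_N$ is a maximum of $1$-Lipschitz linear functions, and $1/(\omega N)\ge1$. This gives convexity and the Lipschitz bound. Also $g_N(0)=-\gamma$. At $u=\sum_jv_j$ every linear term is below $-1$. Every $a\in\cA_N$ has $\ip au\le\omega N$, so the wall term is at most $-1$.

(b) The vectors $u^\perp/\norm{u^\perp}$ and $\omega u/\norm u$ lie in $\cA_i$ whenever they are defined, and so does $0$.

(c) We have $\cA_N\subseteq\cA_i$. If $a_i(u)\in\cA_N$, the two maxima are therefore equal. The maximizers over $\cA_N$ then form a subset of the maximizers over $\cA_i$, and this subset contains the one of least norm.
\end{proof}

\subsection{Regularity and the Optimal Value}

We will use two consequences of summing geometric series. For $p\le q\le P+1$,
\begin{equation}\label{eq:geometric}
\norm{c_q-c_p}\le2\sqrt N\rho_p\qquad\text{and}\qquad \ell_{P+1}\ge\ell_p-\frac{7\sigma_p/8}{1-D^{-2}}\ge\ell_p-\frac{15}{16}\sigma_p .
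\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:function}(1)]
The function $F$ is a maximum of convex functions. Each row of $B$ has norm at most $3$, so the barrier is $\sqrt{10}\,\Lambda$-Lipschitz. By Lemma~\ref{lem:wall}(a), $f_{p,N}$ has Lipschitz constant at most $\sigma_p/(\rho_p\omega N)\le8/\omega\le\Lambda$. Hence $F$ is $4\Lambda$-Lipschitz.

Let $y^*=c_{P+1}$ and $x^*=(y^*,By^*)$. By \eqref{eq:geometric}, $\norm{y^*}\le1/4$, so $\norm{x^*}\le\sqrt{10}/4<1$. At $x^*$ the barrier equals $-1$, which is at most $\ell_{P+1}$ by \eqref{eq:geometric} with $p=1$. For each $p\in[P]$,
\[
\frac{y^*-c_p}{\rho_p}=\sum_{j\le N}v_{p,j}+\frac{c_{P+1}-c_{p+1}}{\rho_p},
\]
and the last vector has norm at most $2\sqrt N/D$. By Lemma~\ref{lem:wall}(a), the value of $g_{p,N}$ at this point is at most $-1+2/(D\omega)\le-15/16$. So $f_{p,N}(y^*)\le\ell_p-\frac{15}{16}\sigma_p\le\ell_{P+1}$. This proves $F(x^*)\le\ell_{P+1}$.
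\end{proof}

\subsection{Consistency of the Phased Run}

\begin{proof}[Proof of Proposition~\ref{prop:function}(2)]
Let $x=(y,z)$ be a query in phase $(p,i)$ that is neither advancing nor lucky. Let $u$ and $u^\perp$ be as in Definition~\ref{def:phased}, and write $v_j$ for $v_{p,j}$. We measure values on the scale of epoch $p$ by putting
\[
H=\frac{F_{p,i}(x)-\ell_p}{\sigma_p}\ \ge\ g_{p,i}(u).
\]
The function $F$ differs from $F_{p,i}$ in three ways. The wall of epoch $p$ is changed, epoch $p$ gains linear terms, and later epochs are added. We treat these in turn.

\emph{The wall.} Since $x$ is not lucky, $\ip{v_j}{a_{p,i}(u)}\le\omega$ for all $j>i$. By Lemma~\ref{lem:wall}(c), the wall of epoch $p$ has the same value and the same chosen subgradient at $x$ in $F$ as in $F_{p,i}$.

\emph{The new linear terms.} For $j>i$ we have $\ip{v_j}u=\ip{v_j}{u^\perp}$. Since $x$ is not lucky,
\begin{equation}\label{eq:future}
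-\ip{v_j}u-j\gamma\le\omega\norm{u^\perp}-(i+1)\gamma .
\end{equation}
We claim that $H$ is strictly larger than the right side of \eqref{eq:future}, and that $H\ge-3/4$.

Suppose first that $\norm{u^\perp}>3\omega N$. By Lemma~\ref{lem:wall}(b) and $3\omega^2N\le1$,
\[
H\ge\frac{\norm{u^\perp}}{\omega N}-2>\frac{\norm{u^\perp}}{3\omega N}\ge\omega\norm{u^\perp},
\]
which gives both parts of the claim.

Suppose instead that $\norm{u^\perp}\le3\omega N$. By \eqref{eq:standing}, $\omega\norm{u^\perp}\le3\omega^2N\le\gamma/4$. So the right side of \eqref{eq:future} is at most $-(i+\frac34)\gamma$. Since $x$ is not advancing, there are two possibilities.
\begin{itemize}
\item If $\norm{z-By}_\infty>1/\Lambda$, the barrier is positive. As $\ell_p\le0$, this gives $H>0$.
\item If $\ip{v_i}u<\gamma/2$, the $i$-th linear term gives $H>-(i+\frac12)\gamma$.
\end{itemize}
In both cases $H>-(i+\frac12)\gamma\ge-\frac{N+1/2}{2N}\ge-\frac34$, and the claim follows.

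\emph{Later epochs.} Let $q>p$. Lemma~\ref{lem:wall}(a) gives $g_{q,N}(w)\le\norm w/(\omega N)$ for all $w$. We also have $\ell_q\le\ell_p-\frac78\sigma_p$ and $\sigma_q/\rho_q\le\sigma_p/(D\rho_p)$. By \eqref{eq:geometric}, $\norm{y-c_q}\le\rho_p(\norm u+2\sqrt N)$. Together these give
\[
\frac{f_{q,N}(y)-\ell_p}{\sigma_p}\le-\frac78+\frac{\norm u+2\sqrt N}{D\omega N}\le-\frac78+\frac1{32}\Big(\frac{\norm u}N+2\Big).
\]
By Lemma~\ref{lem:wall}(b), $H\ge\norm u/N-2$. So the right side is at most $-\frac34+\frac H{32}$. This is strictly less than $H$, because $H\ge-\frac34>-\frac{24}{31}$.

Thus every term of $F$ that is absent from $F_{p,i}$ is strictly below $F_{p,i}(x)$ at $x$. The other terms have the same values, the same chosen subgradients and the same order in both functions. Hence $\cO(x)=\cO_{p,i}(x)$. Finally,
\[
F(x)=\ell_p+\sigma_pH\ge\ell_p-\tfrac34\sigma_p=\ell_{p+1}+\tfrac18\sigma_p\ge\ell_{P+1}+\tfrac18\sigma_P.\qedhere
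\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:function}(3)]
Fix a query time in phase $(p,i)$ and an index $j>i$. Condition on $B$, on $R$ and on all vectors drawn before $v_{p,j}$. In the phased run this fixes the query, and hence the vectors $a_{p,i}(u)$ and $u^\perp$. The vector $v_{p,j}$ is uniform on the unit sphere of $U_{p,j}^\perp$, which has dimension at least $D/2$.

For a fixed vector $w$, let $S$ be the span of the projection of $w$ onto $U_{p,j}^\perp$. Then $|\ip{v_{p,j}}w|\le\norm{\Pi_Sv_{p,j}}\,\norm w$. By Lemma~\ref{lem:sphere},
\[
\Pr\big[\,|\ip{v_{p,j}}w|>\omega\norm w\,\big]\le\sqrt2\,e^{-D\omega^2/8}=\sqrt2\,D^{-9/2}.
\]
Apply this to $w=u^\perp$ and to $w=a_{p,i}(u)$, which has norm at most $1$. There are at most $PN^2n\le D^3$ pairs consisting of a query time and an index $j$. A union bound gives total probability at most $2\sqrt2\,D^{-3/2}$.
\end{proof}

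\section{Memory Lower Bounds for the Correlated Product Game}\label{sec:game}

In this section we prove Theorem~\ref{thm:game}. Fix $U$, an integer $1\le s\le D/400$, and $\alpha=20\sqrt{s/D}$. The first lemma says that for almost every $v$, all vectors aligned with $v$ are far from a given small extension of $U$.

\begin{lemma}\label{lem:escape}
Let $E\supseteq U$ be a fixed subspace with $\dim E\le\dim U+s$, and let $v$ be uniform on the unit sphere of $U^\perp$. With probability at least $1-8^{-s}$, every $y$ aligned with $v$ satisfies $\dist(y,E)\ge\ip vy/2$.
\end{lemma}

\begin{proof}
Let $S=E\cap U^\perp$, so that $E=U+S$ and $\dim S\le s$. By Lemma~\ref{lem:sphere},
\[
\Pr\big[\norm{\Pi_Sv}>\alpha/4\big]\le2^{s/2}e^{-D\alpha^2/128}=\big(\sqrt2\,e^{-25/8}\big)^s\le8^{-s}.
\]
Suppose that $\norm{\Pi_Sv}\le\alpha/4$. Let $y$ be aligned with $v$ and put $\tau=\ip vy$. Then $\norm{\Pi_{U^\perp}y}\le\tau+\tau/\alpha\le2\tau/\alpha$. The vector $v-\Pi_Sv$ is orthogonal to $E$ and has norm at most $1$. Therefore
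\[
\dist(y,E)\ge\ip{v-\Pi_Sv}y=\tau-\ip{\Pi_Sv}{\Pi_{U^\perp}y}\ge\tau-\frac\alpha4\cdot\frac{2\tau}\alpha=\frac\tau2.\qedhere
\]
\end{proof}

The second lemma concerns a rule that has no message and ignores $s$ rows. For all but a tiny fraction of matrices, such a rule wins on fewer than a $4^{-s}$ fraction of the vectors $v$. The exceptional fraction is small enough for a union bound over messages.

\begin{lemma}\label{lem:moment}
Let $K\subseteq[D]$ have size $s$. Let $X(B,v)\in\R^D\times\R^D$ be a measurable function of $v$ and of the rows $b_j$ with $j\notin K$. Put $\pi(B)=\Pr_v[X(B,v)\text{ is winning for }(B,v)]$. Then
\[
\Pr_B\big[\pi(B)\ge4^{-s}\big]\le(16\xi)^{s^2}.
\]
\end{lemma}

\begin{proof}
Draw independent copies $v^1,\dots,v^s$ of $v$, independently of $B$. Write $X(B,v^l)=(y^l,z^l)$, and put
\[
\Delta_l=\dist\big(y^l,\ U+\spn(y^1,\dots,y^{l-1})\big).
\]
Let $\mathcal E_l$ be the event that $(y^l,z^l)$ is winning for $(B,v^l)$ and $\Delta_l\ge\ip{v^l}{y^l}/2$. Let $\mathcal E=\mathcal E_1\cap\dots\cap\mathcal E_s$. We bound $\Pr[\mathcal E]$ from both sides.

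\emph{Lower bound.} Fix $B$ with $\pi(B)\ge4^{-s}$, and condition on $v^1,\dots,v^{l-1}$. This fixes the subspace $U+\spn(y^1,\dots,y^{l-1})$. By Lemma~\ref{lem:escape}, $\mathcal E_l$ has conditional probability at least $4^{-s}-8^{-s}\ge8^{-s}$. Multiplying over $l$ gives
\begin{equation}\label{eq:lower}
\Pr[\mathcal E]\ge8^{-s^2}\,\Pr_B\big[\pi(B)\ge4^{-s}\big].
\end{equation}

\emph{Upper bound.} Condition instead on $v^1,\dots,v^s$ and on the rows outside $K$. This fixes all $y^l$, $z^l$ and $\Delta_l$. The rows in $K$ remain independent with law $\mathcal N(0,I/D)$. The event $\mathcal E$ requires that all $\Delta_l$ be positive, and that
\begin{equation}\label{eq:small}
|z^l_j-\ip{b_j}{y^l}|\le\frac{2\xi\Delta_l}{\sqrt D}\qquad\text{for all }j\in K\text{ and }l\in[s].
\end{equation}
Assume all $\Delta_l>0$ and fix $j\in K$. Given $\ip{b_j}{y^1},\dots,\ip{b_j}{y^{l-1}}$, the variable $\ip{b_j}{y^l}$ is Gaussian with standard deviation
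\[
\frac{\dist(y^l,\spn(y^1,\dots,y^{l-1}))}{\sqrt D}\ge\frac{\Delta_l}{\sqrt D}.
\]
So the inequality in \eqref{eq:small} for the pair $(j,l)$ holds with conditional probability at most $4\xi/\sqrt{2\pi}\le2\xi$. Multiplying over $l$, and then over the $s$ independent rows, gives $\Pr[\mathcal E]\le(2\xi)^{s^2}$. Together with \eqref{eq:lower}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
For a set $K\subseteq[D]$ of size $s$, define the \emph{$K$-restricted oracle} to answer $(y,z)$ with $(j,b_j)$, where $j$ is the least maximizer of $|z_j-\ip{b_j}y|$ among $j\notin K$. For $m\in\{0,1\}^M$ and $t\in[n]$, let $X_{m,K,t}(B,v)$ be the $t$-th query of the player when she starts from the message $m$, receives $v$, and is answered by the $K$-restricted oracle.

For fixed $m$, this query does not depend on the rows in $K$. Let $\pi_{m,K,t}(B)$ be the probability over $v$ that it is winning for $(B,v)$. By Lemma~\ref{lem:moment} and a union bound over $m$,
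\[
\Pr_B\Big[\max_m\pi_{m,K,t}(B)\ge4^{-s}\Big]\le2^M(16\xi)^{s^2}\le(16\sqrt\xi)^{s^2}\le4^{-s^2}\le4^{-s}.
\]
Here we used $2^M\le\xi^{-s^2/2}$ and $\xi\le2^{-12}$. Consequently, for every $K$ and $t$,
\begin{equation}\label{eq:restricted}
\E_B\big[\pi_{\mu(B),K,t}(B)\big]\le2\cdot4^{-s}.
\end{equation}

Now play the real game, and let $J$ be the set of indices returned by the oracle, so $|J|\le n\le D/4$. Independently draw a uniformly random $K\subseteq[D]$ of size $s$. Given $B$ and $v$,
\[
\Pr_K[K\cap J=\emptyset]=\prod_{l=0}^{s-1}\frac{D-|J|-l}{D-l}\ge\Big(\frac{D-n-s}D\Big)^s\ge2^{-s}.
\]
Suppose that $K\cap J=\emptyset$. At each step the least maximizer over all rows lies outside $K$, so it is also the least maximizer among the rows outside $K$. By induction on $t$, the $t$-th query of the real game equals $X_{\mu(B),K,t}(B,v)$. Using \eqref{eq:restricted},
\[
2^{-s}\Pr[\text{win}]\le\Pr[\text{win and }K\cap J=\emptyset]\le\sum_{t=1}^n\E_K\E_B\big[\pi_{\mu(B),K,t}(B)\big]\le2n\,4^{-s}.
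\]
Hence $\Pr[\text{win}]\le2n\,2^{-s}\le D\,2^{-s}$.
\end{proof}

\appendix

\section{Concentration Bounds}

\begin{lemma}\label{lem:sphere}
Let $v$ be uniform on the unit sphere of a subspace $V\subseteq\R^D$ with $\dim V\ge D/2$. Let $S\subseteq V$ be a fixed subspace of dimension at most $s$. For every $a>0$,
\[
\Pr\big[\norm{\Pi_Sv}>a\big]\le2^{s/2}e^{-Da^2/8}.
\]
\end{lemma}

\begin{proof}
Write a standard Gaussian vector in $V$ as $w=\norm w\,v$. Then $\norm w$ is independent of $v$, and $\E\norm w^2=\dim V\ge D/2$. By Jensen's inequality, applied conditionally on $v$,
\[
\E\exp\big(D\norm{\Pi_Sv}^2/8\big)\le\E\exp\big(\norm{\Pi_Sw}^2/4\big)=2^{(\dim S)/2}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{fact}[{\cite[Theorem II.13]{DS01}}]\label{fact:gauss}
Let $G$ be an $a\times b$ matrix of independent standard Gaussians with $a\le b$, and let $t>0$. Its largest singular value exceeds $\sqrt b+\sqrt a+t$ with probability at most $e^{-t^2/2}$. Its $a$-th singular value is below $\sqrt b-\sqrt a-t$ with probability at most $e^{-t^2/2}$.
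\end{fact}

\section{A Conditional Improvement for Smaller Memory}\label{app:conditional}

Here we replace Theorem~\ref{thm:game} by the following statement. It is Proposition~1 of the preprint \cite{MNS26}, specialized to unit rows, zero offsets and no hint.

\begin{quote}
\textbf{Marked subspace statement.} There is a constant $C_1>1$ such that the following holds for large $d$. Let $M\le d^2/(64\log d)$ and $k\ge32\max\{M/d,\log d\}$. Let $A$ have $\lceil d/2\rceil$ independent rows, each uniform on the unit sphere of $\R^d$. For every map $\mu$ from matrices to $\{0,1\}^M$ there is a subspace $\mathcal L$ of dimension at most $k$, depending only on $A$ and $\mu$, with the following property. Suppose a randomized player receives $\mu(A)$ and makes fewer than $d/(C_1\log d)$ queries $x$, each answered by a row $a$ of $A$ maximizing $\ip ax$. Then with probability $1-O(d^{-3})$, every query with $\norm{Ax}_\infty\le\norm x/(2d^{4.5})$ satisfies $\dist(x,\mathcal L)\le d^{-1.5}\norm x$.
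\end{quote}

We have not verified this statement,\footnote{In particular, we do not see how Lemma~5 of \cite{MNS26} handles a message consisting of a null vector encrypted with the digits of a single row. Theorem~\ref{thm:game} covers such messages, because its proof fixes the message before looking at the hidden rows.} so we record its consequence as an implication.

\begin{theorem}\label{thm:conditional}
Assume the marked subspace statement. Let $d$ be sufficiently large and $d\log d\le M\le d^2/(64\log d)$. Every $M$-bit randomized algorithm that reaches accuracy $d^{-7}$ with probability at least $2/3$ makes $\tilde\Omega(d^{7/4}/M^{1/4})$ queries.
\end{theorem}

\begin{proof}
In this proof let $D=\lfloor d/4\rfloor$, write $x=(y,z)\in\R^D\times\R^{d-D}$, and use phases of length $n=\lfloor d/(3C_1\log d)\rfloor$. Take
\[
s=\lceil32M/d\rceil,\qquad \alpha=20\sqrt{s/D},\qquad N=\lfloor N_s\rfloor,\qquad P=1,\qquad \Lambda=d^6 .
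\]
For large $d$ we have $\log d\le s\le D/400$. As in the proof of Theorem~\ref{thm:main}, both \eqref{eq:standing} and $12\alpha\omega N^2\le1$ hold.

In Definitions~\ref{def:hard} and~\ref{def:phased}, replace $\norm{z-By}_\infty$ by $\norm{Ax}_\infty$. The value and a subgradient of this barrier at $x$ are computed from the answers to the two queries $x$ and $-x$. Parts (2) and (3) of Proposition~\ref{prop:function} hold with the same proofs. Those proofs use only that the barrier is independent of the vectors $v_{1,j}$, and that it is positive when the last condition for an advancing query fails.

\emph{Regularity.} The function $F$ is convex and $\Lambda$-Lipschitz. We may generate $A$ by normalizing the rows of a standard Gaussian matrix $[G_1\ G_2]$, where $G_1$ has $D$ columns. This does not change the kernel. The point $y^*=c_2$ has norm $1/8$ and is independent of $A$. By Fact~\ref{fact:gauss}, with probability $1-e^{-\Omega(d)}$ we have $\norm{G_1y^*}\le\frac34\sqrt d\,\norm{y^*}$, and all $\lceil d/2\rceil$ singular values of $G_2$ are at least $\sqrt d/8$. In that case some $z^*$ with $\norm{z^*}\le6\norm{y^*}$ satisfies $A(y^*,z^*)=0$. The point $(y^*,z^*)$ lies in the unit ball, and $F(y^*,z^*)\le\ell_2$ as in the proof of part (1).

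\emph{Advancing queries.} Fix a phase and simulate it as in Lemma~\ref{lem:reduction}, using $2n$ queries. Treat $v$ as the player's private randomness. The message map does not involve $v$, so the subspace $\mathcal L$ obtained with $k=s$ is independent of $v$. Let $\mathcal L'$ be the image of $\mathcal L$ under $(y,z)\mapsto y$.

As in Lemma~\ref{lem:reduction}, an advancing query has $y$ aligned with $v$ and $\ip vy\ge\rho_1\gamma/2=1/(32N^{3/2})\ge1/d$. Hence $1/d\le\norm x\le1$ and $\norm{Ax}_\infty\le d^{-6}\le\norm x/(2d^{4.5})$. Except with probability $O(d^{-3})$, the marked subspace statement then gives $\dist(y,\mathcal L')\le d^{-1.5}$. Except with probability $8^{-s}\le d^{-3}$, Lemma~\ref{lem:escape} with $E=U+\mathcal L'$ gives $\dist(y,\mathcal L')\ge1/(2d)$. These two bounds are incompatible. So each phase contains an advancing query with probability $O(d^{-3})$.

We conclude as in the proof of Theorem~\ref{thm:main}. With probability $1-o(1)$, an algorithm with fewer than $Nn$ queries has optimality gap at least $1/(8d^6)>d^{-7}$ on $F/\Lambda$. Finally, $Nn=\tilde\Omega(d^{3/2}/s^{1/4})=\tilde\Omega(d^{7/4}/M^{1/4})$.
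\end{proof}

\end{document}
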